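# Understanding ERM Feature Learning through a One-Step Averaging Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with empirical risk minimization (ERM) can rely on spurious features and still learn invariant ones. Chen et al. (NeurIPS 2023) explained this for a two-layer CNN with linear activation: both features converge under gradient descent, and a more strongly correlated spurious feature gains more at every iteration. We give a short, self-contained proof of their theorem. For the sum and for the difference of the two feature gradients, each new value is a weighted average of the previous value and a small noise term. Positivity and monotonicity both follow from this identity, which replaces the four nonlinear recursive inequalities of the original proof. The argument needs no additional hypotheses and allows a step size that does not shrink with the training horizon. A brief further step gives an explicit convergence rate.

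## 1 Introduction

Networks trained with ERM often fail on out-of-distribution (OOD) data because they use features whose correlation with the label changes between environments. Yet retraining only the last layer can recover much of the lost accuracy [8, 13], which suggests that the invariant features were learned as well.

Chen, Huang, Zhou, Bian, Han and Cheng [5] reconcile these observations in their main theorem on ERM (Theorem 4.1 of [5], stated formally there as Theorem D.1). In a model with one invariant feature, one stronger spurious feature and Gaussian noise, both features converge, and the spurious increment is the larger one at every step. Their proof expresses each increment through the whole history of training and then compares nonlinear upper and lower bounds at consecutive times. This suggests a question:

> *Can the ordering of the two features be read off from a single gradient step?*

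We show that it can. Let $G_t$ be the suitably scaled sum, or difference, of the two feature increments at time $t$. The mean value theorem gives

$$
G_{t+1}=(1-\lambda_t)G_t+\lambda_t\nu_t,\qquad 0<\lambda_t\le \tfrac12,\quad |\nu_t|\le\kappa,
$$

where $\kappa$ measures the overlap between noise patches. Such a sequence decreases while it is above $\kappa$, and its distance from $-\kappa$ shrinks at most geometrically. It is therefore enough to check that $G_0$ is much larger than $\kappa$, which is a statement about the data and the initialization alone. This proves the theorem of [5] in full (Theorem 4.1).

## 2 Related Work

**On feature learning with spurious correlations.** The setting and the theorem are due to Chen et al. [5], who combine the patch models of [1, 4] with the two-bit environments of [7]. We keep their idea of taking the sum and difference of the two features. A related split into majority and minority samples appears in the two-dimensional analysis of Nagarajan et al. [10]. Our concentration estimates are of the standard kind used in [4, 5], and we prove them here. The limiting weights below agree, up to normalization, with the stationary point computed in [5, Appendix D.4].

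Other work studies spurious feature learning for different data models, losses or nonlinear networks [6, 9, 12, 14]. We are not aware of another proof of the theorem of [5].

**Monotonicity along gradient descent.** Relating consecutive gradients through an averaged Hessian is a textbook device [11]. It is also known that the gradient *norm* is non-increasing on smooth convex objectives with suitable step sizes; see, for example, [2]. We apply the same device to individual signed coordinates. This works because the feature block of the Hessian is exactly diagonal in the sum and difference coordinates, even when noise is present.

## 3 Preliminaries and Problem Definition

**Notations.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf v_1,\mathbf v_2$ are the first two standard basis vectors of $\mathbb R^d$. A $\mathrm{Rad}(q)$ variable equals $-1$ with probability $q$ and $+1$ otherwise.

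**Definition 3.1** (Data model of [5]). Fix $\alpha,\beta_1,\beta_2\in(0,1)$. Environment $e\in\{1,2\}$ supplies $n_e$ independent samples. For a sample $i$ in environment $e$, draw independently a uniform label $y_i\in\{\pm1\}$ and

$$
a_i\sim\mathrm{Rad}(\alpha),\qquad b_i\sim\mathrm{Rad}(\beta_e),\qquad 
\boldsymbol\xi_i\sim\mathcal N\big(\mathbf 0,\sigma_p^2(\mathbf I_d-\mathbf v_1\mathbf v_1^\top-\mathbf v_2\mathbf v_2^\top)\big).
$$

The input consists of the patches $\mathbf x_{i,1}=y_i(a_i\mathbf v_1+b_i\mathbf v_2)$ and $\mathbf x_{i,2}=\boldsymbol\xi_i$.

Thus $\mathbf v_1$ is the invariant feature and $\mathbf v_2$ is the spurious one. Put $n=n_1+n_2$, $\underline n=\min(n_1,n_2)$ and $\beta=(\beta_1+\beta_2)/2$. Give each sample of environment $e$ the weight $p_i=1/(2n_e)$, so that $\sum_i p_i=1$.

**CNN model.** With linear activation, the network is

$$
f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\langle\mathbf w_{j,r},\mathbf x_1+\mathbf x_2\rangle .
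$$

The initial weights are i.i.d. $\mathcal N(0,\sigma_0^2)$ and independent of the data.

**ERM objective.** Let $\ell(u)=\log(1+e^{-u})$. The objective is the sum of the two environments' average losses, and we run $T\ge1$ steps of gradient descent on it:

$$
L(\mathbf W)=2\sum_i p_i\,\ell\big(y_if(\mathbf W,\mathbf x_i)\big),\qquad \mathbf W^{t+1}=\mathbf W^t-\eta\nabla L(\mathbf W^t).
$$

Invariant and spurious feature learning are measured by

$$
\Lambda^t_{j,r}=\langle\mathbf w^t_{j,r},j\mathbf v_1\rangle,\qquad \Gamma^t_{j,r}=\langle\mathbf w^t_{j,r},j\mathbf v_2\rangle .
$$

## 4 Theoretical Understanding of ERM Feature Learning

### 4.1 Invariant and Spurious Feature Learning

**Theorem 4.1** (Informal). *Suppose that $\beta<\alpha<\frac12$ and that $\sigma_0,\sigma_p$ are scaled as in [5]. Fix $T$ and any $0<\eta\le m/4$. If $\underline n$ is large enough, then with probability at least $1-2\rho$:*

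*(a) The sum and the difference of the spurious and invariant increments are positive and strictly decreasing throughout training. In particular, the spurious increment is always the larger one.*

*(b) The total changes in $\Lambda_{j,r}$ and $\Gamma_{j,r}$ approach $\frac12\log\frac{1-\alpha}{\alpha}$ and $\frac12\log\frac{1-\beta}{\beta}$ geometrically, up to an error of order $\underline n^{-1/2}$.*

Appendix A contains the formal statement and the complete proof.

Part (a) is the theorem of [5]. That theorem concerns a finite horizon, and its proof establishes that the features are "converging" by showing that these two sequences are positive and decreasing. Part (b) adds convergence in a quantitative sense. Its error is as small as desired if we first take $\eta T/m$ large and then take $\underline n$ large. Both limits are positive, so both features are learned.

### 4.2 Relation to the Original Proof

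The proof in [5] first bounds the noise accumulated in every logit over training. It then derives an upper and a lower bound for each of the two sequences, in terms of exponentials of their partial sums. Monotonicity comes from comparing the upper bound at time $t+1$ with the lower bound at time $t$. This requires a two-sided window for $\eta$, whose upper end scales as $m/T$ and whose lower end depends on the smallest increment along the trajectory.

Our proof of (a) subtracts consecutive gradients *before* estimating anything. The history of training then enters only through slopes of the sigmoid, and all we need about those is that they lie in $(0,\frac14]$. The accumulated-noise bound, the four recursive inequalities and the window for $\eta$ are all unnecessary.

## 5 Conclusions

The ERM theorem of [5] follows from one averaging identity and concentration at time zero. The proof also gives a closed-form lower bound on the advantage of the spurious feature at each step. Like the original theorem, it concerns linear activations and a finite horizon. We do not treat the separate results of [5] on IRMv1.

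## References

[1] Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.

[2] G. Barzilai, O. Shamir and M. Zamani. Are convex optimization curves convex? arXiv:2503.10138, 2025.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[4] Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.

[5] Y. Chen, W. Huang, K. Zhou, Y. Bian, B. Han and J. Cheng. Understanding and improving feature learning for out-of-distribution generalization. NeurIPS, 2023. arXiv:2304.11327.

[6] Y. Deng, Y. Yang, B. Mirzasoleiman and Q. Gu. Robust learning with progressive data expansion against spurious correlation. arXiv:2306.04949, 2023.

[7] P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro. Does invariant risk minimization capture invariance? arXiv:2101.01134, 2021.

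[8] P. Kirichenko, P. Izmailov and A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.

[9] T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

[10] V. Nagarajan, A. Andreassen and B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. ICLR, 2021. arXiv:2010.15775.

[11] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[12] G. Qiu, D. Kuang and S. Goel. Complexity matters: Dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375, 2024.

[13] E. Rosenfeld, P. Ravikumar and A. Risteski. Domain-adjusted regression or: ERM may already learn features sufficient for out-of-distribution generalization. arXiv:2202.06856, 2022.

[14] Y. Yang, E. Gan, G. K. Dziugaite and B. Mirzasoleiman. Identifying spurious biases early in training through the lens of simplicity bias. arXiv:2305.18761, 2023.

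## Appendix A: Proofs for Theoretical Results

### A.1 Proof for Theorem 4.1

**Theorem A.1** (Formal statement of Theorem 4.1). *Let $\rho\in(0,\frac12)$, $K>0$ and $0<\eta\le m/4$. Put*

$$
\tau=\frac{\eta T}{m},\qquad \epsilon=\sqrt{\frac{2\log(16/\rho)}{\underline n}},\qquad \gamma_+=1-\alpha-\beta,\qquad \gamma_-=\alpha-\beta .
$$

*Assume that*

$$
\gamma_+,\gamma_-\ge\epsilon,\qquad \sigma_0^2\le \frac{K}{\underline n^2},\qquad 
\sigma_p^2\le\frac{K}{\tau\big(d+n\sqrt{d\log(n^2/\rho)}\big)} . \tag{1}
$$

*There is a number $N$, depending only on $K$ and $\tau$, such that if $\underline n\ge N$, then with probability at least $1-2\rho$ the following hold for all $j,r$.*

*(a) For each sign, the sequence*

$$
D_t^\pm=(\Gamma^{t+1}_{j,r}-\Gamma^t_{j,r})\pm(\Lambda^{t+1}_{j,r}-\Lambda^t_{j,r}),\qquad 0\le t<T,
$$

*is strictly decreasing and satisfies $D_t^\pm\ge\dfrac{\eta\gamma_\pm}{5m}\,e^{-4\eta t/m}>0$.*

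*(b) Let $\Lambda_*=\frac12\log\frac{1-\alpha}{\alpha}$, $\Gamma_*=\frac12\log\frac{1-\beta}{\beta}$ and $\mu=\alpha(1-\alpha)\beta(1-\beta)$. For $0\le t\le T$,*

$$
\max\Big\{|\Lambda^t_{j,r}-\Lambda^0_{j,r}-\Lambda_*|,\ |\Gamma^t_{j,r}-\Gamma^0_{j,r}-\Gamma_*|\Big\}\le\Gamma_*e^{-8\mu\eta t/m}+2\tau\epsilon .
$$

**Comparison with Theorem D.1 of [5].** That theorem is vacuous for $\rho\ge\frac12$. With the same $\epsilon$ and a certain $\delta\ge0$, it assumes

$$
\alpha,\beta_1,\beta_2<\frac{1-\epsilon-\delta(\frac14+\frac\epsilon2)}2,\qquad \alpha>\beta+\epsilon+\frac{\delta(1+\epsilon)}2,\qquad \sigma_0^2=O\Big(\frac1{\underline n^2\log(m/\rho)}\Big).
$$

It also assumes two upper bounds on $\sigma_p^2$, one of which is the bound in (1). These hypotheses imply (1). It asserts that some step size works for large $\underline n$, whereas here every $\eta\le m/4$ works. For instance, $\eta=\frac14$ is always admissible, and for $\eta=m/(4T)$ the threshold $N$ depends on $K$ alone.

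**Proof of Theorem A.1.** Throughout, constants in $O(\cdot)$ depend only on $K$ and $\tau$. We write $X=o(\epsilon)$ if $|X|/\epsilon$ is bounded by a function of $(K,\tau,\underline n)$ that tends to $0$ as $\underline n\to\infty$.

Let $h=8\eta/m\le2$ and $s(u)=-\ell'(u)=1/(1+e^u)$. Then $0<s<1$, $s(u)+s(-u)=1$, and $-s'(u)=s(u)s(-u)\in(0,\frac14]$.

**Step 1: one gradient step.** Set

$$
\mathbf z_i=a_i\mathbf v_1+b_i\mathbf v_2+y_i\boldsymbol\xi_i,\qquad \boldsymbol\theta^t=\frac1m\sum_{j,r}j\mathbf w^t_{j,r}.
$$

The margin of sample $i$ is $M_i^t=y_if(\mathbf W^t,\mathbf x_i)=\langle\boldsymbol\theta^t,\mathbf z_i\rangle$. Differentiating $L$, and then summing over the $2m$ filters, gives

$$
j(\mathbf w^{t+1}_{j,r}-\mathbf w^t_{j,r})=\frac h4\sum_k p_k s(M_k^t)\mathbf z_k,\qquad 
M_i^{t+1}-M_i^t=\frac h2\sum_k p_k s(M_k^t)\langle\mathbf z_i,\mathbf z_k\rangle . \tag{2}
$$

Define

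$$
c_i^\pm=\frac{b_i\pm a_i}2,\qquad G_t^\pm=\sum_i p_i\,c_i^\pm s(M_i^t),\qquad \kappa=\max_i\sum_k p_k|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle| .
$$

The inner product of the first identity in (2) with $\mathbf v_2\pm\mathbf v_1$ gives $D_t^\pm=\frac h2G_t^\pm$.

For each $i$, one of $c_i^+,c_i^-$ is zero and the other has absolute value $1$. Moreover,

$$
\langle\mathbf z_i,\mathbf z_k\rangle=2c_i^+c_k^++2c_i^-c_k^-+y_iy_k\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle .
$$

Fix either sign, and omit it from the notation when only that sign is involved. For every $i$ with $c_i\ne0$, the second identity in (2) becomes

$$
M_i^{t+1}-M_i^t=h\,c_i\,(G_t-\nu_{i,t})\qquad\text{for some }|\nu_{i,t}|\le\kappa. \tag{3}
$$

**Step 2: time zero.** Let $\widehat P$ and $\widehat Q$ be the total weights of the samples with $c_i=1$ and with $c_i=-1$. Their expectations, for the two signs, are

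$$
P_+=(1-\alpha)(1-\beta),\quad Q_+=\alpha\beta,\qquad P_-=\alpha(1-\beta),\quad Q_-=(1-\alpha)\beta .
$$

In both cases $P-Q=\gamma$ and $PQ=\mu$. Let $\omega=\sum_i p_i|M_i^0|$. The next lemma involves only the data and the initialization, and is proved in Appendix A.1.1.

**Lemma A.2.** *Under (1), with probability at least $1-2\rho$, we have $|\widehat P-P|\le\frac38\epsilon$ and $|\widehat Q-Q|\le\frac38\epsilon$ for both signs, and $\kappa+\omega=o(\epsilon)$.*

Work on this event, and choose $N$ so large that

$$
\omega+8\tau\kappa\le\frac{\epsilon}{10},\qquad \kappa<\frac{\epsilon}{20}e^{-4\tau}. \tag{4}
$$

Since $|s(u)-\frac12|\le|u|/4$ and $\gamma\ge\epsilon$,

$$
G_0\ge\frac{\widehat P-\widehat Q}2-\frac\omega4\ge\frac\gamma8-\frac\epsilon{40}\ge\frac\gamma{10}.
$$

In particular, some $c_i$ is nonzero.

**Step 3: the averaging identity and part (a).** By (3) and the mean value theorem, there are $q_{i,t}\in(0,\frac14]$ such that

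$$
G_{t+1}-G_t=\sum_{i:\,c_i\ne0}p_ic_i\big(s(M_i^{t+1})-s(M_i^t)\big)=\sum_{i:\,c_i\ne0}h\,p_iq_{i,t}\,(\nu_{i,t}-G_t).
$$

Let $\lambda_t$ be the sum of the coefficients $hp_iq_{i,t}$, and let $\nu_t$ be the average of the $\nu_{i,t}$ weighted by these coefficients. Then

$$
\boxed{\,G_{t+1}=(1-\lambda_t)G_t+\lambda_t\nu_t,\qquad 0<\lambda_t\le h/4,\quad|\nu_t|\le\kappa.\,} \tag{5}
$$

Hence $G_{t+1}+\kappa\ge(1-\lambda_t)(G_t+\kappa)$. Also $1-\lambda_t\ge1-h/4\ge e^{-h/2}$, because $h\le2$. By induction, $G_t+\kappa\ge e^{-ht/2}G_0$. For $t\le T$ we have $ht/2\le4\tau$, so (4) gives

$$
G_t\ge\frac\gamma{10}e^{-ht/2}-\kappa>\frac\gamma{20}e^{-ht/2}>\kappa .
$$

Thus $G_t>\nu_t$, and (5) gives $G_{t+1}<G_t$. Multiplying by $h/2=4\eta/m$ proves (a).

**Step 4: the limits and part (b).** Let $U_t=h\sum_{t'<t}G_{t'}$ and $F(u)=Ps(u)-Qs(-u)$. Summing (3) gives $|M_i^t-c_iU_t|\le|M_i^0|+8\tau\kappa$ whenever $c_i\ne0$ and $t\le T$. Since $\sum_i p_ic_is(c_iu)=\widehat Ps(u)-\widehat Qs(-u)$, Lemma A.2 and (4) yield

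$$
|G_t-F(U_t)|\le\tfrac14(\omega+8\tau\kappa)+\tfrac38\epsilon\le\tfrac12\epsilon . \tag{6}
$$

The map $\Phi(u)=u+hF(u)$ has derivative $1-h(P+Q)s(u)s(-u)\in[0,1]$. By (6), $|U_{t+1}-\Phi(U_t)|\le h\epsilon/2$. Writing $\Phi^t$ for the $t$-fold iterate, we get $|U_t-\Phi^t(0)|\le ht\epsilon/2\le4\tau\epsilon$.

The point $u_*=\log(P/Q)>0$ is fixed by $\Phi$. As $s(u)s(-u)$ decreases for $u\ge0$, on $[0,u_*]$ we have

$$
0\le\Phi'\le\Phi'(u_*)=1-\frac{hPQ}{P+Q}\le e^{-h\mu}.
$$

By induction, $0\le u_*-\Phi^t(0)\le u_*e^{-h\mu t}$. Therefore

$$
|U_t-u_*|\le u_*e^{-h\mu t}+4\tau\epsilon . \tag{7}
$$

Restoring the signs, we have $u_*^\pm=2(\Gamma_*\pm\Lambda_*)$ and

$$
\Gamma^t_{j,r}-\Gamma^0_{j,r}=\tfrac14(U_t^++U_t^-),\qquad \Lambda^t_{j,r}-\Lambda^0_{j,r}=\tfrac14(U_t^+-U_t^-).
$$

Adding the two instances of (7) and dividing by $4$ proves (b). ∎

#### A.1.1 Proof of Lemma A.2

We use two textbook inequalities, valid for all $\zeta>0$.

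- **Hoeffding's inequality** [3, Theorem 2.8]. If $X_i\in[0,p_i]$ are independent, then $\Pr\{|\sum_i(X_i-\mathbb EX_i)|>\zeta\}\le2\exp(-2\zeta^2/\sum_ip_i^2)$.
- **Gaussian concentration** [3, Theorem 5.6]. If $\mathbf g$ is a standard Gaussian vector and $\phi$ is $A$-Lipschitz, then $\Pr\{\phi(\mathbf g)>\mathbb E\phi(\mathbf g)+A\zeta\}\le e^{-\zeta^2/2}$.

**The four weights.** We have $\sum_ip_i^2\le1/(2\underline n)$. So each of $\widehat P_\pm,\widehat Q_\pm$ deviates from its mean by more than $\frac38\epsilon$ with probability at most $2e^{-9\underline n\epsilon^2/16}\le\rho/8$.

**The noise.** Let $R=\sqrt{2\log(n^2/\rho)}$ and $B=\sigma_p(\sqrt d+R)$. Apply Gaussian concentration with $\zeta=R$ to each $\|\boldsymbol\xi_i\|$, and, conditionally on $\boldsymbol\xi_k$, to $\pm\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle$ for each $i<k$. Each of these $n^2$ bounds fails with probability at most $\rho/n^2$. So with probability at least $1-\rho$,

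$$
\|\boldsymbol\xi_i\|\le B\ \ \text{for all }i,\qquad|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle|\le\sigma_pRB\ \ \text{for all }i\ne k. \tag{8}
$$

Since $\underline n\epsilon^2=2\log(16/\rho)>4$, we have $1/\underline n=o(\epsilon)$ and $R^2\le\underline n\epsilon^2(1+\log n)$. The latter gives $R/n\le\epsilon\sqrt{(1+\log n)/n}=o(\epsilon)$.

By (1), $\sigma_p^2d=O(1)$ and $\sigma_p^2R\sqrt d=O(1/n)$, and hence $\sigma_p^2R^2=O(R/n)$. As $\epsilon\le\gamma_-<1$, it follows that $B=O(1)$. On the event (8), therefore,

$$
\kappa\le\frac{B^2}{\underline n}+\sigma_pRB=O\Big(\frac1{\underline n}+\frac Rn\Big)=o(\epsilon).
$$

**The initialization.** Condition on data satisfying (8), and write $\boldsymbol\theta^0=\sigma_0\sqrt{2/m}\,\mathbf g$ with $\mathbf g$ standard Gaussian. As a function of $\mathbf g$, the quantity $\omega=\sum_ip_i|\langle\boldsymbol\theta^0,\mathbf z_i\rangle|$ has both mean and Lipschitz constant at most

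$$
A=\sigma_0\sqrt{2(2+B^2)/m}=O(1/\underline n).
$$

Gaussian concentration with $\zeta=\epsilon\sqrt{\underline n}$ gives $\omega\le A(1+\epsilon\sqrt{\underline n})=o(\epsilon)$, except with probability at most $\rho/16$.

The total failure probability is at most $\rho/2+\rho+\rho/16<2\rho$. ∎
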